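\documentclass[twoside]{article}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{example}{Example}[section]

\def\RR{{\mathbb R}}
\def\SS{{\mathbb S}}
\def\XX{{\mathbb X}}
\def\YY{{\mathbb Y}}
\def\KK{{\mathbb K}}
\def\EE{{\mathbb E}}
\def\TT{{\mathbb T}}
\def\C{{\mathcal C}}
\def\O{{\mathcal O}}
\def\cN{{\mathcal N}}
\def\cH{{\mathcal H}}
\def\cX{{\mathcal X}}
\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\opt{\mathsf{opt}}
\def\wor{\mathsf{wor}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}

\title{Optimal dimension independent bounds for general shallow networks\\ with robust parameter selection}
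\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dimension independent bounds for shallow networks are usually proved by random sampling or greedy selection, and the resulting parameters do not depend continuously on the target function. It has been suggested that this loss of robustness is the price of avoiding the curse of dimensionality. We prove that it is not.

For every continuous kernel with a compact, path connected parameter space, and in every Banach space, shallow networks with continuously selected parameters approximate the variation class of the kernel at the rate of its nonlinear widths. Thus no continuous method of any kind has a better rate. For every H\"older continuous kernel on finite dimensional metric spaces, continuous selection also attains, in the uniform norm and up to logarithmic factors, the best rate of arbitrary networks with bounded coefficients. The constants are polynomial in the dimension, and a logarithmic loss cannot be avoided in general. For ReLU networks on the $Q$-dimensional sphere, the optimal uniform error with continuous selection has the exact order $N^{-1/2-3/(2Q)}$.

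The main tool is a version of the probabilistic method for continuous families, whose cost depends only on the dimension of the family.
\end{abstract}

\section{Introduction}\label{intsect}

A basic task in machine learning is to approximate a function of $Q$ variables by a network with few neurons. For a classical smoothness class of order $r$, an accuracy of $\epsilon$ requires about $\epsilon^{-Q/r}$ parameters \cite{dhm}. It has been known since the work of Barron \cite{barron} that this curse of dimensionality disappears for functions that are themselves averages of neurons. For these, $N$ neurons give an error $\O(N^{-1/2})$ in every dimension.

The two statements are of different kinds. The lower bound assumes that the parameters are selected \emph{robustly}, that is, as continuous functions of the target. The upper bound draws the neurons at random, or picks them greedily, and an arbitrarily small change of the target may produce a completely different network.

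Mhaskar \cite{mhaskar} proved dimension independent bounds in the uniform norm for very general kernels, and proposed that giving up robustness is what makes such bounds possible. For ReLU networks on the sphere $\SS^Q$, he contrasts the robust bound $\O(N^{-2/Q})$ of \cite{sphrelu} with his non-robust bound $\O(N^{-1/2-3/(2Q)}\sqrt{\log N})$, and bases a comparison of deep and shallow networks on this contrast. The same contrast is emphasized in \cite{mhaskarmao}. There is good circumstantial evidence for it. Best approximations by networks cannot in general be chosen continuously \cite{kkv}. Networks with fixed neurons do suffer from the curse on these classes \cite{barron,siegelxu}. For deep networks on Lipschitz classes, continuity provably costs a power of the number of parameters \cite{yarotsky}.

In this paper we solve two problems, for general kernels: (1) to identify the best rate that a robust parameter selector can achieve, and (2) to compare it with the best rate that can be achieved without robustness. The answer to the first is the rate of the nonlinear widths of the class. The answer to the second is that the two rates agree up to logarithmic factors. In particular, the gap described above does not exist.

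Section~\ref{techsect} formulates the problems precisely and reviews the closest earlier work. The set-up and the main theorems are in Section~\ref{mainsect}. In Section~\ref{appsect} we apply them to ReLU networks (Corollary~\ref{relucor}) and to out-of-sample extension from a manifold (Corollary~\ref{manifoldcor}), and we construct a kernel for which robustness has a logarithmic cost (Example~\ref{logexample}). Section~\ref{pfsect} contains the proofs.

\section{Technical introduction}\label{techsect}

Let $\cX$ be a real Banach space of functions on a set $\XX$, with norm $\|\cdot\|$, and let $G:\XX\times\YY\to\RR$ be a kernel. A \emph{$G$-network} with $N$ neurons is a function $\sum_{j=1}^N a_jG(\circ,y_j)$, with $a_j\in\RR$ and $y_j\in\YY$. Dimension independent bounds are proved for the \emph{variation class}
\begin{equation}\label{classdef}
\KK=\left\{\int_\YY G(\circ,y)\,d\tau(y):\ \|\tau\|_{TV}\le 1\right\}.
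\end{equation}
When the parameters may depend on the target in any way, the worst case error is
\begin{equation}\label{wordef}
\wor_N=\sup_{f\in\KK}\ \inf\Bigg\{\bigg\|f-\sum_{j=1}^N a_jG(\circ,y_j)\bigg\|:\ y_j\in\YY,\ \sum_{j=1}^N|a_j|\le 2\Bigg\}.
\end{equation}
The notation follows \cite{mhaskar}, except that we include a bound on the coefficients. The known dimension independent estimates come with such a bound, and any larger constant could replace $2$.

A \emph{robust parameter selector} is a continuous map $\Theta=(a_1,\dots,a_N,y_1,\dots,y_N):\KK\to\RR^N\times\YY^N$. We write $P_\Theta(f)=\sum_j a_j(f)G(\circ,y_j(f))$ and
\begin{equation}\label{optdef}
\opt_N=\inf_{\Theta\ \mathrm{robust}}\ \sup_{f\in\KK}\|f-P_\Theta(f)\|.
\end{equation}

A robust selector is one continuous approximation method among many. The best of all such methods is measured by the \emph{nonlinear width} of DeVore, Howard and Micchelli \cite{dhm}. For a compact set $K\subset\cX$ and $n\ge0$, it is
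\begin{equation}\label{widthdef}
d_n(K)=\inf_{\Lambda,R}\ \sup_{f\in K}\|f-R(\Lambda(f))\|,
\end{equation}
where $\Lambda:K\to\RR^n$ is continuous and $R:\RR^n\to\cX$ is arbitrary. (Requiring $R$ to be continuous changes $d_n$ by at most a factor $2$; see Lemma~\ref{decodelemma}.) If $\YY$ is homeomorphic to a subset of $\RR^s$, then clearly
\begin{equation}\label{triviallower}
\opt_N\ge d_{(s+1)N}(\KK).
\end{equation}

The quantity $\wor_N$ is well understood for many kernels. The stratified sampling of Bourgain and Lindenstrauss \cite{bl} is extended to general kernels in \cite{mhaskar,mhaskarmao}. For the activation function $t_+^r$, Siegel \cite{siegel} proved the uniform bound $\O(N^{-1/2-(2r+1)/(2Q)})$, completing work of Matou\v sek \cite{matzon} and Bach \cite{bach}. None of these proofs gives a robust selector.

Robust constructions, such as those in \cite{petrushev,sphrelu}, keep the neurons fixed and vary only the coefficients. They can be optimal for Sobolev classes. On the whole variation class they are limited by its Kolmogorov widths, which for ReLU networks on a ball are at least of the order $N^{-3/(2Q)}$ \cite{siegelxu}. A dimension independent selector must therefore move the neurons.

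The closest result on widths is due to Cohen, DeVore, Petrova and Wojtaszczyk \cite{cdpw}. In a Hilbert space, they bound the nonlinear widths by the entropy numbers, even with Lipschitz maps. Together with the entropy estimates of Siegel and Xu \cite{siegelxu}, this gives dimension independent bounds for $d_n(\KK)$ in $L^2$. Two obstacles remain. First, outside Hilbert spaces the estimates of \cite{cdpw} lose a power of $n$. Second, even in $L^2$, the approximants are not networks with $\O(n)$ neurons. If one glues good networks with $n$ neurons over $\RR^n$ by a partition of unity, then $n+1$ of them overlap somewhere. This uses about $n^2$ neurons and halves the exponent.

Our results overcome both obstacles, and may be summarized as follows.
\begin{itemize}
\item The inequality \eqref{triviallower} can be reversed at the level of rates. This holds in every Banach space, with no smoothness or dimension assumption on the kernel and with no logarithmic loss.
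\item For convex symmetric classes in $L^p$, $2\le p<\infty$, the widths are bounded by the entropy, with constants polynomial in $p$. This gives access to the uniform norm.
\item For H\"older continuous kernels on finite dimensional spaces, every power rate for $\wor_N$ in the uniform norm is also a rate for $\opt_N$, up to logarithms.
\item For ReLU networks and their powers, we find the exact order of $\opt_N$.
\end{itemize}

\section{The set-up and main theorems}\label{mainsect}

We state the standing assumptions in Section~\ref{basicsect}, define entropy and the dimension of a kernel in Section~\ref{dimsect}, and give the theorems in Section~\ref{theoremsect}.

\subsection{Basic set-up}\label{basicsect}

Throughout, $\YY$ is a compact, path connected metric space, and $y\mapsto G(\circ,y)$ is a continuous map from $\YY$ to $\cX$. Then $\KK$ is compact, and is the closed convex hull of the functions $\pm G(\circ,y)$. Some connectedness is needed. If $\YY$ is totally disconnected, every continuous map from $\KK$ to $\YY$ is constant, and the neurons cannot move.

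A \emph{rate} is a function
\begin{equation}\label{ratedef}
\omega(t)=A\,t^{-\alpha}(\log(et))^\beta,\qquad t\ge1,
\end{equation}
where $A,\alpha>0$ and $\beta\ge0$.

\medskip
\noindent\textbf{Constant convention:}
\textit{The letters $c,c_1,\dots$ stand for positive constants that may change from one occurrence to the next. Unless stated otherwise, they depend at most on $\alpha$ and $\beta$. In particular, they do not depend on $A$, on the kernel, on the spaces, or on any dimension. We write $a\sim b$ if $c_1a\le b\le c_2a$.}
\medskip

Since $\log(eu)\le\log(etu)\le\log(et)\log(eu)$, every rate satisfies
\begin{equation}\label{rateprop}
t^{-\alpha}\omega(u)\le\omega(tu)\le c\,t^{-\alpha/2}\omega(u),\qquad t,u\ge1.
\end{equation}

\subsection{Entropy and the dimension of a kernel}\label{dimsect}

For a compact set $K$ in a metric space, let $\cN(K,t)$ be the least number of closed balls of radius $t$ that cover $K$. We put
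\[
\cH(K,t)=\sum_{i\ge0}\log\cN(K,2^it).
\]
Only finitely many terms of this sum are non-zero.

\begin{definition}\label{kerneldef}
Let $\XX$ be a compact metric space and $D\ge1$. The kernel $G$ has \textbf{dimension at most $D$} if $|G|\le1$,
\[
|G(x,y)-G(x',y')|\le\rho_\XX(x,x')+\rho_\YY(y,y'),\qquad x,x'\in\XX,\ y,y'\in\YY,
\]
and both $\cN(\XX,t)$ and $\cN(\YY,t)$ are at most $(3/t)^D$ for $0<t\le1$. Here $\rho_\XX$ and $\rho_\YY$ are the metrics.
\end{definition}

\begin{example}\label{dimexample}
Let $\XX=\YY=\SS^Q$ be the unit sphere of $\RR^{Q+1}$, with the Euclidean distance. The ReLU kernel $(\x\cdot\y)_+$ has dimension at most $Q+1$. More generally, suppose that the covering numbers of $\XX$ and $\YY$ grow at most like a power of $1/t$, and that $G$ is H\"older continuous. After normalizing $G$ and replacing each metric by a multiple of a power of itself, Definition~\ref{kerneldef} holds for some $D$.
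\end{example}

\subsection{Main theorems}\label{theoremsect}

Our main theorem says that robust networks are as good as any continuous method.

\begin{theorem}\label{maintheo}
Let $\omega$ be a rate such that $d_{n-1}(\KK)\le\omega(n)$ for all $n\ge1$. Then for every $N\ge1$ there is a robust parameter selector $\Theta:\KK\to\RR^N\times\YY^N$ such that
\begin{equation}\label{mainest}
\|f-P_\Theta(f)\|\le c\,\omega(N),\qquad \sum_{j=1}^N|a_j(f)|\le2,\qquad f\in\KK.
\end{equation}
In particular, if $\YY$ is homeomorphic to a subset of a Euclidean space, then $\opt_N=\O(\omega(N))$ if and only if $d_N(\KK)=\O(\omega(N))$.
\end{theorem}

The next theorem bounds the widths. It does not involve networks.

\begin{theorem}\label{entropytheo}
There is an absolute constant $c$ with the following property. If $2\le p<\infty$, $K$ is a compact, convex, symmetric subset of a real $L^p$ space, and $t>0$, then
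\begin{equation}\label{entropyest}
d_n(K)\le c\,p\,t\qquad\mbox{for all } n\ge c\,p\,\cH(K,t).
\end{equation}
\end{theorem}

Together, they compare robust selection with arbitrary selection in the uniform norm.

\begin{theorem}\label{freetheo}
Let $G$ have dimension at most $D$, and let $\cX=C(\XX)$.\\
{\rm (a)} If $\omega$ is a rate with $A\ge1$, and $\wor_N\le\omega(N)$ for all $N\ge1$, then
\begin{equation}\label{freeest}
\opt_N\le c\,\big(D\log(eN)\big)^{1+2\alpha}\,\omega(N),\qquad N\ge1.
\end{equation}
{\rm (b)} With no further assumption, and with an absolute constant $c$,
\begin{equation}\label{tractest}
\opt_N\le c\,D^{5/2}\,\frac{(\log(eN))^2}{\sqrt N},\qquad N\ge1.
\end{equation}
\end{theorem}

\begin{rem}
In Theorem~\ref{freetheo}, $\YY$ has finite topological dimension, and so embeds in a Euclidean space \cite{hw}. By Theorem~\ref{maintheo}, $\opt_N=\O(\omega(N))$ then implies $\wor_N=\O(\omega(N))$. Hence $\opt_N$ and $\wor_N$ have the same optimal exponent for every such kernel.
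\end{rem}

\begin{rem}
In $L^p$, $2\le p<\infty$, no logarithms are lost relative to the entropy. If $\log\cN(\KK,t)\le(A/t)^{1/\alpha}$ for all $t>0$, then Theorems~\ref{maintheo} and~\ref{entropytheo} give $\opt_N\le c\,p^{1+\alpha}AN^{-\alpha}$.
\end{rem}

\begin{rem}[\textbf{Quadrature}]
On the unit ball of measures, the map $\tau\mapsto\int G(\circ,y)\,d\tau(y)$ is continuous from the weak-star topology to the norm topology. So \eqref{freeest} and \eqref{tractest} are also error bounds for $N$-point quadrature formulas for the integrands $G(x,\circ)$, whose nodes and weights depend continuously on the measure.
\end{rem}

\section{Examples and applications}\label{appsect}

In this section, constants may depend on the kernel and the spaces. The two corollaries are proved in Section~\ref{corpfsect}.

\subsection{Approximation by ReLU networks}

Approximation by ReLU networks on a compact subset of $\RR^Q$ reduces by homogeneity to approximation on $\SS^Q$ \cite{bach}. In this case the logarithms in \eqref{freeest} can be removed.

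\begin{cor}\label{relucor}
Let $Q\ge2$ and $r\ge1$ be integers, $\XX=\YY=\SS^Q$, $\cX=C(\SS^Q)$, and $G(\x,\y)=(\x\cdot\y)_+^r$. Then
\begin{equation}\label{reluest}
\opt_N\sim d_N(\KK)\sim N^{-\frac12-\frac{2r+1}{2Q}},\qquad N\ge1.
\end{equation}
The same holds for $G(\x,\y)=|\x\cdot\y|^r$ when $r$ is odd.
\end{cor}

\begin{rem}
The robust bound \eqref{reluest} is smaller, by a factor $\sqrt{\log N}$, than the non-robust bound in \cite[Corollary~4.1]{mhaskar} for measures of full dimension, and it equals the non-robust bound in \cite{siegel}. There is no conflict with the lower bounds in \cite{dhm,yarotsky}, which concern classical smoothness classes. The constants in \eqref{reluest} depend on $Q$ in a way that we do not track. For $r=1$, the estimate \eqref{tractest} holds as well, with $D=Q+1$.
\end{rem}

\subsection{Manifold learning and out-of-sample extension}

Suppose that the neurons lie on a manifold $\YY$ of low dimension, while the network is evaluated on the whole ambient space. The formula in \eqref{classdef} defines the out-of-sample extension of the target function, as in \cite{mhaskar}. This extension can be approximated robustly, with an exponent that involves only the dimension of the manifold.

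\begin{cor}\label{manifoldcor}
Let $\YY$ be a compact, connected, smooth submanifold of $\XX=[-1,1]^Q$, of dimension $q\ge1$. Let $G$ be H\"older continuous on $\XX\times\YY$, and let the functions $G(x,\circ)$, $x\in\XX$, be bounded in the H\"older class $C^r(\YY)$ for some $r>0$. Then, in the norm of $C(\XX)$,
\[
\opt_N\le c\,N^{-1/2-r/q}(\log(eN))^{5/2+2r/q}.
\]
\end{cor}

\subsection{A kernel for which robustness has a cost}

A power of $\log N$ is necessary in \eqref{freeest}.

\begin{example}\label{logexample}
There is a Lipschitz kernel on $[0,1]\times[0,1]$ such that, in the uniform norm,
\[
\wor_N\le cN^{-4},\qquad \opt_N\ge c_1N^{-4}(\log N)^4.
\]
For each level $j\ge1$, take $j2^j$ hat functions of $x$, and group them into $2^j$ blocks of size $j$. An \emph{atom} of level $j$ is $8^{-j}$ times a sum of the hats of one block, with arbitrary signs. There are $4^j$ such atoms. To each atom $g$ attach a hat function $h_g$ of $y$. All hats of level $j$ have height $1$ and base $8^{-j}$. In each variable, the hats of all levels can be placed in $[0,1]$ without overlap. Then $G(x,y)=\sum_g g(x)h_g(y)$ is Lipschitz. The class $\KK$ consists of the sums $\sum_B f_B$ over all blocks $B$, where $f_B$ is in the span of $B$ and $\sum_B8^{j(B)}\|f_B\|\le1$. Here $j(B)$ is the level of $B$.

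By binary expansion, $f_B$ is within $2^{-l}\|f_B\|$ of a combination of $l$ atoms whose coefficients have absolute sum at most $8^{j(B)}\|f_B\|$. To reach the error $16^{-J}$, the block $B$ therefore needs at most $2\log_2(1+16^J\|f_B\|)$ atoms. By concavity, a level $j\le J$ needs at most $2^{j+1}\log_2(1+16^{J-j})$ atoms. The levels $j>J$ together need at most $c\,16^J8^{-J}$. The total is $\O(2^J)$, which proves the first estimate.

On the other hand, $\KK$ contains the ball of radius $16^{-j}$ of a space of dimension $j2^j$. By \eqref{triviallower} and \eqref{borsuk} below, $\opt_N\ge16^{-j}$ whenever $2N<j2^j$. This proves the second estimate.
\end{example}

\section{Proofs}\label{pfsect}

The proof of Theorem~\ref{maintheo} has three steps. In Section~\ref{gausssect} we show that a random choice can be replaced by a continuous one over a $k$-dimensional cube, at a cost exponential in $k$. In Section~\ref{samplesect} we use this to sample continuously from a $k$-parameter family of measures. With $\O(k)$ samples this gives only a constant accuracy. In Section~\ref{mainpfsect} we therefore measure the error in a norm in which constant accuracy means that the error is close to a small multiple of $\KK$, and then iterate. The remaining results are proved in Sections~\ref{widthpfsect} and~\ref{corpfsect}.

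We write $Z=[0,1]^k$, where $k\ge1$, and $\xi$ for a standard Gaussian vector in $\RR^n$. The Euclidean and $\ell^1$ norms are $|\cdot|$ and $|\cdot|_1$.

\subsection{The probabilistic method for continuous families}\label{gausssect}

The goal of this section is the following theorem. Its bound depends neither on $n$ nor on the modulus of continuity of $H$.

\begin{theorem}\label{gausstheo}
Let $n\ge k+2$ and $0<\sigma<1$, and let $H:Z\times\RR^n\to[1,\infty)$ be bounded and continuous. Then there is a continuous map $g:Z\to\RR^n$ such that
\begin{equation}\label{gaussest}
\EE H(z,g(z)+\sigma\xi)\le2\sigma^{-(k+1)}\,\EE H(z,\xi),\qquad z\in Z.
\end{equation}
\end{theorem}

We build $g$ in many small steps, each orthogonal to the gradient of a potential and in a direction where its Hessian is small. Walks of this kind are used in algorithmic discrepancy theory \cite{lovettmeka,lrr}. Here there are more than $k$ admissible directions at each point, and the following general position lemma lets us choose one continuously.

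\begin{lemma}\label{directionlemma}
Let $S$ be a continuous map from $Z$ to the symmetric $n\times n$ matrices. Suppose that each $S(z)$ is negative definite on some subspace of dimension $k+1$. Then there is a continuous $v:Z\to\RR^n$ with $|v(z)|=1$ and $v(z)^TS(z)v(z)<0$ for all $z\in Z$.
\end{lemma}

\begin{proof}
The $(k+1)$-st smallest eigenvalue of $S(z)$ is negative and continuous in $z$. So it is at most $-3\kappa$ on $Z$ for some $\kappa>0$. Choose a symmetric matrix $\tilde S(z)$ with polynomial entries such that $S\preceq\tilde S\preceq S+2\kappa I$ on $Z$. Let $P(z)$ be the positive part of $-\tilde S(z)$. It has at least $k+1$ eigenvalues that are $\ge\kappa$. Taking the positive part is the metric projection onto a convex cone for the Frobenius norm, so $P$ is Lipschitz.

We claim that the set $W=\{w:\ |w|\le1,\ P(z)w=0\mbox{ for some }z\in Z\}$ has measure zero. Cover $Z$ by $\O(\delta^{-k})$ balls of radius $\delta$ with centers $z_i\in Z$. Each $w\in W$ satisfies $|P(z_i)w|=\O(\delta)$ for some $i$. For fixed $i$, this condition defines a subset of the unit ball of volume $\O(\delta^{k+1})$. So $W$ has measure $\O(\delta)$ for every small $\delta>0$, which proves the claim.

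Choose $w\notin W$ with $|w|\le1$, and put $v(z)=P(z)w/|P(z)w|$. This vector lies in the negative spectral subspace of $\tilde S(z)$. Hence $v^TSv\le v^T\tilde Sv<0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{gausstheo}]
In this proof, $C$ denotes constants that depend only on $H$, $n$ and $\sigma$. For $\sigma^2\le t\le1$, let
\[
u(z,x,t)=\EE H(z,x+\sqrt t\,\xi).
\]
Each derivative of $u$ with respect to $(x,t)$ is bounded and is continuous in $(z,x,t)$. With $\nabla$ acting on $x$, differentiation of the Gaussian density gives
\begin{equation}\label{heat}
\Gamma:=\nabla^2u+\frac utI=\frac1t\,\EE\big[\xi\xi^TH(z,x+\sqrt t\,\xi)\big]\succeq0,\qquad
\frac{\partial u}{\partial t}=\frac12\Big(\tr\Gamma-\frac{nu}t\Big).
\end{equation}
Let $n'=n-k-1$, let $L$ be a large integer, and put $\delta=(1-\sigma^2)/L$ and $t_i=1-i\delta$. We construct continuous maps $g_0=0,g_1,\dots,g_L$ from $Z$ to $\RR^n$, and write $u_i(z)=u(z,g_i(z),t_i)$.

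Suppose that $g_i$ has been constructed, and evaluate $\Gamma$ and $\nabla u$ at $(z,g_i(z),t_i)$. Since $\Gamma\succeq0$, its $(k+2)$-nd smallest eigenvalue is at most $\tr\Gamma/n'$. Hence $v^T\Gamma v\le|v|^2\tr\Gamma/n'$ on a subspace of dimension $k+1$ orthogonal to $\nabla u$. So Lemma~\ref{directionlemma} applies to
\[
S(z)=\Gamma+\delta^{-2}\,\nabla u\,(\nabla u)^T-\Big(\frac{\tr\Gamma}{n'}+\delta\Big)I.
\]
The first two terms are positive semi-definite. Therefore the unit vector field $v$ given by the lemma satisfies
\[
v^T\Gamma v\le\frac{\tr\Gamma}{n'}+\delta,\qquad |v\cdot\nabla u|\le C\delta.
\]
Set $g_{i+1}=g_i+\sqrt{n'\delta}\,v$. By Taylor's formula and \eqref{heat},
\begin{align*}
u_{i+1}&\le u_i+\sqrt{n'\delta}\;v\cdot\nabla u+\frac{n'\delta}2\Big(v^T\Gamma v-\frac{u_i}{t_i}\Big)-\frac\delta2\Big(\tr\Gamma-\frac{nu_i}{t_i}\Big)+C\delta^{3/2}\\
&\le\Big(1+\frac{(k+1)\delta}{2t_i}\Big)u_i+C\delta^{3/2}.
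\end{align*}
Since $\sum_{i<L}\delta/t_i\le\int_{\sigma^2}^1dt/t=2\log(1/\sigma)$, it follows that $u_L\le\sigma^{-(k+1)}(u_0+C\sqrt\delta)$. As $u_0\ge1$, the map $g=g_L$ satisfies \eqref{gaussest} once $L$ is large enough.
\end{proof}

\subsection{Continuous sampling}\label{samplesect}

Let $e_1,\dots,e_M$ be the unit coordinate vectors of $\RR^M$, and
\[
\TT=\{te_i:\ |t|\le1,\ 1\le i\le M\}.
\]
A point of $\TT$ represents a single weighted neuron from a list of $M$ neurons. Along a continuous path in $\TT$, the neuron can be exchanged only when its weight is zero. Let $\|\cdot\|_*$ be a seminorm on $\RR^M$ with $\|u\|_*\le|u|_1$, and let
\begin{equation}\label{raddef}
R_n=\sup_{|v_1|_1,\dots,|v_n|_1\le1}\ \frac1n\,\EE\bigg\|\sum_{j=1}^n\varepsilon_jv_j\bigg\|_*,
\end{equation}
where the $\varepsilon_j$ are independent random signs. We prove the following theorem.

\begin{theorem}\label{sampletheo}
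Let $\mu:Z\to\RR^M$ be continuous with $|\mu(z)|_1\le1$, and let $n\ge k+2$. Then there are continuous maps $u_1,\dots,u_n:Z\to\TT$ such that
\begin{equation}\label{sampleest}
\bigg\|\mu(z)-\frac1n\sum_{j=1}^nu_j(z)\bigg\|_*\le\sum_{i\ge0}R_{2^in}+25\Big(\frac{k+1}n\Big)^{1/3},\qquad z\in Z.
\end{equation}
\end{theorem}

As is usual in discrepancy theory \cite{matbook}, we start with a very large sample and halve it repeatedly.

\begin{lemma}\label{halvinglemma}
Let $n\ge k+2$, and let $u_1,\dots,u_{2n}:Z\to\TT$ be continuous. Then there are continuous maps $u_1',\dots,u_n':Z\to\TT$ such that
\[
\bigg\|\frac1n\sum_{j=1}^nu_j'(z)-\frac1{2n}\sum_{j=1}^{2n}u_j(z)\bigg\|_*\le R_n+5\Big(\frac{k+1}n\Big)^{1/3},\qquad z\in Z.
\]
\end{lemma}

\begin{proof}
Put $\eta=((k+1)/n)^{1/3}<1$ and $\psi(t)=\min(1,t_+/\eta)$, and define
\[
w_j(z,t)=\psi(t)u_{2j-1}(z)+\psi(-t)u_{2j}(z),\qquad
\Delta(z,x)=\bigg\|\sum_{j=1}^nw_j(z,x_j)-\frac12\sum_{j=1}^{2n}u_j(z)\bigg\|_*.
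\]
At most one of $\psi(t)$ and $\psi(-t)$ is non-zero, so $w_j$ takes values in $\TT$. If $|t|\ge\eta$, then
\[
w_j(z,t)-\frac{u_{2j-1}(z)+u_{2j}(z)}2=\sgn(t)\,\frac{u_{2j-1}(z)-u_{2j}(z)}2.
\]
For other $t$, the two sides differ by at most $1$ in the $\ell^1$ norm. The probability that $|\xi_j|<\eta$ is at most $\eta$. Therefore $\EE\Delta(z,\xi)\le n(R_n+\eta)$.

Changing one coordinate of $x$ changes $\Delta$ by at most $2$. The bounded differences inequality, in its exponential form \cite{mcdiarmid}, gives
\begin{equation}\label{mgf}
\log\EE\exp(\eta\Delta(z,\xi))\le\eta n(R_n+\eta)+\eta^2n/2.
\end{equation}
Also, $|w_j(z,t)-w_j(z,t')|_1\le|t-t'|/\eta$. By Jensen's inequality, for every $x\in\RR^n$,
\begin{equation}\label{jensen}
\log\EE\exp\big(\eta\Delta(z,x+\eta^2\xi)\big)\ge\eta\big(\Delta(z,x)-n\eta\big).
\end{equation}
Let $g$ be given by Theorem~\ref{gausstheo} with $H=\exp(\eta\Delta)$ and $\sigma=\eta^2$. We have
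\[
\log\big(2\sigma^{-(k+1)}\big)\le(k+1)\big(1+2\log(1/\eta)\big)\le2(k+1)/\eta=2n\eta^2.
\]
Combining this with \eqref{gaussest}, \eqref{mgf} and \eqref{jensen}, we get $\Delta(z,g(z))\le n(R_n+5\eta)$. We take $u_j'(z)=w_j(z,x_j)$ with $x=g(z)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{sampletheo}]
Let $m=2^Ln$ for a large integer $L$, and let $s_i(z)=m\sum_{l\le i}|\mu_l(z)|$, with $s_0=0$. For $1\le j\le m$, define
\[
\tilde u_j(z)=\sum_{i=1}^M\sgn(\mu_i(z))\,\min\big\{1,\ (j-s_{i-1}(z))_+,\ (s_i(z)-j)_+\big\}\,e_i.
\]
The intervals $(s_{i-1},s_i)$ are disjoint subsets of $(0,m)$, so $\tilde u_j(z)\in\TT$. The $i$-th coefficient is at most $m|\mu_i(z)|$ in absolute value, so it is continuous also where $\mu_i$ vanishes. The sum of its absolute values over $j$ lies between $m|\mu_i(z)|-3$ and $m|\mu_i(z)|+1$. Hence $|\mu-m^{-1}\sum_j\tilde u_j|_1\le3M/m$.

Now apply Lemma~\ref{halvinglemma} $L$ times. Since $5\sum_{i\ge0}2^{-i/3}<25$, we obtain \eqref{sampleest} when $L$ is large enough.
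\end{proof}

\subsection{Proof of Theorem~\ref{maintheo}}\label{mainpfsect}

We first collect some facts about widths. Let $K$ be a compact, convex, symmetric set in a Banach space. Then $d_0(K)=\sup_{f\in K}\|f\|$. If there is an odd continuous map from $\SS^{m-1}$ to $\{f\in K:\|f\|\ge t\}$, then by the Borsuk--Ulam theorem every continuous $\Lambda:K\to\RR^{m-1}$ identifies some such $f$ with $-f$. Consequently, as observed in \cite{dhm},
\begin{equation}\label{borsuk}
d_{m-1}(K)\ge t.
\end{equation}

We call a continuous map $\Lambda:K\to\RR^n$ an \emph{encoder of resolution $\rho$} if $\Lambda(f)=\Lambda(f')$ implies $\|f-f'\|<\rho$. If one exists, then $d_n(K)\le\rho$. Conversely, one exists for every $\rho>2d_n(K)$. The next lemma is a standard use of partitions of unity.

\begin{lemma}\label{decodelemma}
Let $K$ be compact and convex, and $\Lambda:K\to\RR^n$ be continuous. Let $\Omega$ be an open subset of $K\times K$ containing all pairs $(f,f')$ with $\Lambda(f)=\Lambda(f')$. Then there are $f_1,\dots,f_m\in K$ and continuous functions $\phi_i:\RR^n\to[0,1]$ with $\sum_i\phi_i=1$, such that $\phi_i(\Lambda(f))>0$ implies $(f,f_i)\in\Omega$. In particular, if $\Lambda$ has resolution $\rho$, then $F=\sum_i\phi_if_i:\RR^n\to K$ can be chosen so that $\|f-F(\Lambda(f))\|<\rho$ on $K$.
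\end{lemma}

\begin{proof}
By compactness, there is $\delta>0$ such that $|\Lambda(f)-\Lambda(f')|<2\delta$ implies $(f,f')\in\Omega$. Choose the $f_i$ so that the points $z_i=\Lambda(f_i)$ form a $\delta$-net of $\Lambda(K)$. Take $\phi_i(z)$ proportional to $(\delta+\min_l|z-z_l|-|z-z_i|)_+$.
\end{proof}

We also need Elton's theorem \cite{elton}, in the sharp form due to Mendelson and Vershynin \cite{mv}.

\begin{theorem}\label{eltontheo}
There is an absolute constant $c_0\in(0,1]$ with the following property. Let $v_1,\dots,v_n$ be in the unit ball of a real Banach space, and suppose that $\EE\|\sum_j\varepsilon_jv_j\|\ge\lambda n$ for some $\lambda>0$. Then there is a set $I\subseteq\{1,\dots,n\}$ with $|I|\ge c_0\lambda^2n$ such that $\|\sum_{j\in I}b_jv_j\|\ge c_0\lambda\sum_{j\in I}|b_j|$ for all real $b_j$.
\end{theorem}

The following lemma is one step of the iteration.

\begin{lemma}\label{steplemma}
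Assume the hypothesis of Theorem~\ref{maintheo}, and let $\theta=2^{-\alpha-1}$. There is an integer $L=L(\alpha,\beta)$ with the following property. For every $k\ge1$, there are a robust selector $\Theta$ with $Lk$ neurons and $\sum_j|a_j|\le1$, and a continuous map $S:\KK\to\KK$, such that
\begin{equation}\label{stepest}
\|f-P_\Theta(f)-\theta S(f)\|\le7\omega(k),\qquad f\in\KK.
\end{equation}
\end{lemma}

\begin{proof}
Put $\epsilon=\omega(k)$.

\emph{Step 1: reduction to a cube.} Since $d_k(\KK)\le\epsilon$, there is an encoder $\Lambda:\KK\to\RR^k$ of resolution $3\epsilon$. After an affine change, we may assume that $\Lambda(\KK)\subseteq Z$. Apply Lemma~\ref{decodelemma}, and approximate each $f_i$ within $\epsilon$ by a finite network whose coefficients have absolute sum at most $1$. Let $\bar y_1,\dots,\bar y_M\in\YY$ be the points used in these networks, and define $T:\RR^M\to\cX$ by $Tu=\sum_iu_iG(\circ,\bar y_i)$. Averaging the coefficient vectors with the weights $\phi_i$, we obtain a continuous $\mu:Z\to\RR^M$ such that
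\begin{equation}\label{step1}
|\mu(z)|_1\le1,\quad z\in Z,\qquad \|f-T\mu(\Lambda(f))\|\le4\epsilon,\quad f\in\KK.
\end{equation}

\emph{Step 2: an auxiliary norm.} Let $\|\cdot\|_\epsilon$ be the equivalent norm on $\cX$ whose unit ball is $\KK+\{h:\|h\|\le\epsilon\}$. Then $\|h\|_\epsilon\le\|h\|/\epsilon$, and the seminorm $\|u\|_*=\|Tu\|_\epsilon$ satisfies $\|u\|_*\le|u|_1$. We claim that the numbers in \eqref{raddef} satisfy
\begin{equation}\label{radest}
R_n\le c\,(k/n)^{\alpha/(2\alpha+2)},\qquad n\ge1.
\end{equation}
Let $v_1,\dots,v_n\in\KK$ and $\EE\|\sum_j\varepsilon_jv_j\|_\epsilon=\lambda n$, where $0<\lambda\le1$. Theorem~\ref{eltontheo} gives a set $I$ of $m\ge c_0\lambda^2n$ indices such that $\|\sum_{j\in I}b_jv_j\|\ge c_0\lambda\epsilon$ whenever $|b|_1=1$. These combinations lie in $\KK$. So \eqref{borsuk} yields
\[
c_0\lambda\,\omega(k)\le d_{m-1}(\KK)\le\omega(m).
\]
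If $m\ge k$, this and \eqref{rateprop} give $m\le ck\lambda^{-2/\alpha}$. If $m<k$, the same bound is trivial. Thus $\lambda^{2+2/\alpha}\le ck/n$, which proves \eqref{radest}.

\emph{Step 3: sampling.} By \eqref{radest}, we can choose $L\ge3$, depending only on $\alpha$ and $\beta$, so that the right hand side of \eqref{sampleest} is at most $\theta$ for $n=Lk$. Let $u_1,\dots,u_n$ be given by Theorem~\ref{sampletheo}, and put
\[
h(f)=f-\frac1n\sum_{j=1}^nTu_j(\Lambda(f)).
\]
This map is continuous. By \eqref{step1} and the definition of $\|\cdot\|_\epsilon$, the distance from $h(f)$ to $\theta\KK$ is at most $5\epsilon$. Let $\{f_l'\}\subset\KK$ be a finite $(\epsilon/2)$-net of $\KK$. Let $S(f)$ be the average of the $f_l'$ with weights proportional to $(6\epsilon-\|h(f)-\theta f_l'\|)_+$. These weights do not all vanish. So $S:\KK\to\KK$ is continuous, and
\begin{equation}\label{step3}
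\|h(f)-\theta S(f)\|\le6\epsilon.
\end{equation}

\emph{Step 4: the parameters.} Choose paths $\gamma_i:[0,1]\to\YY$ that start at a common point and end at $\bar y_i$. Choose $\kappa\in(0,1)$ with $\kappa\max_y\|G(\circ,y)\|\le\epsilon$. Define continuous maps $a:\TT\to[-1,1]$ and $y:\TT\to\YY$ by
\[
a(te_i)=\sgn(t)\,(|t|-\kappa)_+,\qquad y(te_i)=\gamma_i\big(\min(1,|t|/\kappa)\big).
\]
If $a(te_i)\ne0$, then $y(te_i)=\bar y_i$. Hence $\|a(u)G(\circ,y(u))-Tu\|\le\epsilon$ for all $u\in\TT$. The selector
\[
a_j(f)=\frac1n\,a\big(u_j(\Lambda(f))\big),\qquad y_j(f)=y\big(u_j(\Lambda(f))\big),\qquad j=1,\dots,n,
\]
is robust, and \eqref{stepest} follows from \eqref{step3}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{maintheo}]
Every $f\in\KK$ satisfies $\|f\|\le d_0(\KK)\le\omega(1)$. So for $N<2L$ we may use the zero network. Otherwise, let $J\ge0$ be the largest integer with $L2^{J+1}\le N$. For $0\le i\le J$, let $\Theta_i$ and $S_i$ be given by Lemma~\ref{steplemma} with $k=2^{J-i}$. For $f\in\KK$, define
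\[
f^{(0)}=f,\qquad f^{(i+1)}=S_i(f^{(i)}),\qquad P(f)=\sum_{i=0}^J\theta^iP_{\Theta_i}(f^{(i)}).
\]
The network $P(f)$ has at most $N$ neurons, and we pad it with fixed neurons of weight zero. Its parameters are continuous in $f$, and its coefficients have absolute sum at most $\sum_i\theta^i\le2$. Moreover,
\[
f-P(f)=\sum_{i=0}^J\theta^i\big(f^{(i)}-P_{\Theta_i}(f^{(i)})-\theta f^{(i+1)}\big)+\theta^{J+1}f^{(J+1)}.
\]
By \eqref{rateprop}, $\theta^i\omega(2^{J-i})\le2^{-i}\omega(2^J)$. Hence $\|f-P(f)\|\le15\,\omega(2^J)\le c\,\omega(N)$, which is \eqref{mainest}. The last assertion follows from this, \eqref{triviallower} and \eqref{rateprop}.
\end{proof}

\subsection{Proofs of Theorems~\ref{entropytheo} and~\ref{freetheo}}\label{widthpfsect}

We pass from $L^p$ to $L^2$ by the Mazur map $U(h)=|h|^{p/2}\sgn h$, and there use the Hilbert space argument of \cite{cdpw}. Repeated use of this map on shrinking balls also occurs in nearest neighbor search \cite{bartalgottlieb}. Inverting $U$ would cost a factor exponential in $p$. The next lemma lets us take a short step instead.

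\begin{lemma}\label{mazurlemma}
Let $2\le p<\infty$ and $\|h\|_p,\|h'\|_p\le1$. Then $\|U(h)-U(h')\|_2\le(p/2)\|h-h'\|_p$. If $\|U(h)-U(h')\|_2\le1/8$, then
\begin{equation}\label{mazurest}
\Big\|h-\frac{h'}{4p}\Big\|_p^p\le\frac78.
\end{equation}
\end{lemma}

\begin{proof}
For the first assertion, differentiate $U$ along the segment from $h$ to $h'$ and use H\"older's inequality. For the second, note that for real $a,b$,
\[
|a|^{p/2-1}|a-b|\le2\,|U(a)-U(b)|.
\]
By homogeneity it suffices to check this for $a=1$. It then holds without the factor $2$ if $b\ge0$ or $b\le-1$. If $-1<b<0$, the left side is at most $2$ and the right side is at least $2$. By the Schwarz inequality, it follows that $\int|h|^{p-1}|h-h'|\le2\|U(h)\|_2\|U(h)-U(h')\|_2\le1/4$.

Let $\varphi(t)=\|h-th'\|_p^p$. Then
\[
\varphi'(0)=-p\int|h|^{p-1}(\sgn h)\,h'\le-p\big(\|h\|_p^p-1/4\big).
\]
For $0\le t\le1/(4p)$, H\"older's inequality gives $\varphi''(t)\le p^2(1+t)^{p-2}\le2p^2$. Therefore
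$\varphi(1/(4p))\le\frac34\|h\|_p^p+\frac1{16}+\frac1{16}\le\frac78$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{entropytheo}]
In this proof, all constants are absolute. Write $K(s,\rho)=\{h\in sK:\|h\|_p\le\rho\}$. We first show that there are an integer $l\le c\log\cN(K,\rho/(64sp))$ and continuous maps $\Lambda':K(s,\rho)\to\RR^l$ and $F':\RR^l\to K(s,\rho)$ such that
\begin{equation}\label{round}
h-\frac1{4p}F'(\Lambda'(h))\in K\Big(s\big(1+\tfrac1{4p}\big),\ (7/8)^{1/p}\rho\Big),\qquad h\in K(s,\rho).
\end{equation}
The set $K(s,\rho)$ contains a $\rho/(32p)$-net with at most $\cN(K,\rho/(64sp))$ points. By Lemma~\ref{mazurlemma}, the map $h\mapsto U(h/\rho)$ sends it to a $(1/64)$-net of the image of $K(s,\rho)$ in $L^2$. By the Johnson--Lindenstrauss lemma \cite{jl}, there is a map $\Phi$ from this net to $\RR^l$, with $l$ as stated, that multiplies each distance by a factor in $[1/2,1]$. (If the net is a single point, then $l=0$.) By Kirszbraun's theorem, $\Phi$ extends to $L^2$ with Lipschitz constant $1$.

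Put $\Lambda'(h)=\Phi(U(h/\rho))$. If $\Lambda'(h)=\Lambda'(h')$, then the net points nearest to $U(h/\rho)$ and $U(h'/\rho)$ have images within $2/64$ of each other, and so are within $4/64$ of each other. Thus $\|U(h/\rho)-U(h'/\rho)\|_2<1/8$. Apply Lemma~\ref{decodelemma} with the open set $\Omega$ defined by this last inequality, and let $F'=\sum_i\phi_if_i$. Then \eqref{round} follows from \eqref{mazurest} and convexity.

Let $\nu(\rho)$ be the least $n$ for which $K$ has an encoder $\Lambda:K\to\RR^n$ of resolution $\rho$. Given such an encoder, Lemma~\ref{decodelemma} provides a residual $f-F(\Lambda(f))\in K(2,\rho)$ that is continuous in $f$. Apply \eqref{round} to this residual, then to the new residual, and so on, $\lceil11p\rceil\le12p$ times in all. Throughout, the dilation factor is at most $2e^3$, and the radius is at least $(7/8)^{12}\rho\ge\rho/5$. The final radius is at most $(7/8)^{11}\rho<\rho/4$.

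The values of $\Lambda$ and of the successive maps $\Lambda'$ are continuous in $f$, and they determine $f$ up to the final residual. So together they form an encoder of resolution $\rho/2$, and
\[
\nu(\rho/2)\le\nu(\rho)+c\,p\log\cN(K,c_1\rho/p).
\]
Since $\nu(\rho)=0$ for large $\rho$, summing over $\rho=2^ipt/c_1$, $i\ge0$, gives $\nu(pt/(2c_1))\le c\,p\,\cH(K,t)$. This implies \eqref{entropyest}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{freetheo}]
(a) We first count networks. Let $m\ge1$. In a network with $m$ neurons and $\sum_j|a_j|\le2$, move each $y_j$ to a net of radius $m^{-\alpha}/8$, and then round each $a_j$ with an error of at most $m^{-\alpha-1}/4$. The network changes by at most $m^{-\alpha}/2\le\omega(m)/2$. Hence
\[
\log\cN(\KK,2\omega(m))\le c\,Dm\log(em).
\]
For $m_i=\lceil m2^{-i/\alpha}\rceil$, we have $\omega(m_i)\le2^i\omega(m)$ by \eqref{rateprop}. Also, $\cN(\KK,2^{i+1}\omega(m))=1$ unless $2^i<m^\alpha$, and in that case $m_i\le2m2^{-i/\alpha}$. Summing over $i$ gives
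\begin{equation}\label{countest}
\cH(\KK,2\omega(m))\le c\,Dm\log(em).
\end{equation}

Let $\C\subseteq\XX$ be an $m^{-\alpha}$-net with at most $(3m^\alpha)^D$ points, equipped with the normalized counting measure. Put $p=2D\log(3m^\alpha)\ge2$. Functions in $\KK$ have Lipschitz constant at most $1$, so
\[
\|f-f'\|_{L^p(\C)}\le\|f-f'\|\le e\|f-f'\|_{L^p(\C)}+2m^{-\alpha},\qquad f,f'\in\KK.
\]
Apply Theorem~\ref{entropytheo} to the restriction of $\KK$ to $\C$, and compose the resulting encoder with the restriction map. By \eqref{countest},
\[
d_n(\KK)\le c\,D\log(em)\,\omega(m)\qquad\mbox{whenever } n\ge c_2D^2m(\log(em))^2,
\]
where we may assume that $c_2\ge1$. Given $n\ge1$, let $\ell=D\log(en)$ and $m=\lfloor(n-1)/(c_2\ell^2)\rfloor$. If $m\ge1$, we get from \eqref{rateprop} that
\[
d_{n-1}(\KK)\le c\,\ell\,(n/m)^\alpha\omega(n)\le c\,\ell^{1+2\alpha}\omega(n).
\]
If $m=0$, then $n\le c\ell^2$, and the same final bound holds because $d_{n-1}(\KK)\le1$ and $A\ge1$. The right hand side is again a rate, with exponents $\alpha$ and $\beta+1+2\alpha$. So Theorem~\ref{maintheo} gives \eqref{freeest}.

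(b) Sample $N$ independent points from $|\tau|/\|\tau\|_{TV}$, and give each the weight $\pm\|\tau\|_{TV}/N$ according to the sign of $\tau$. The class $\{G(x,\circ):x\in\XX\}$ has uniform covering numbers at most $(3/t)^D$. Symmetrization and Dudley's entropy bound \cite{dudley} therefore give
\[
\wor_N\le\frac c{\sqrt N}\int_0^1\sqrt{D\log(3/t)}\,dt\le c\sqrt{D/N}.
\]
Now use part (a) with $\alpha=1/2$ and $\beta=0$.
\end{proof}

\subsection{Proofs of the corollaries}\label{corpfsect}

Here constants may depend on the kernel and the spaces. For Corollary~\ref{relucor}, we write $\alpha_0=1/2+1/(2Q)<1$ and use three known facts.
\begin{enumerate}
\item Let $\tau$ be a probability measure on a finite set $\C\subset\SS^Q$, and $\nu\ge1$ be an integer. There is a list of at most $\nu$ points of $\C$, with repetitions allowed, whose empirical measure differs from $\tau$ by at most $c\nu^{-\alpha_0}$ on every open hemisphere. This is Matou\v sek's bound for $\epsilon$-approximations of set systems with shatter function $\O(m^Q)$ \cite{mathalf,matbook}.
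\item There are uniformly bounded operators $V_j$ on $C(\SS^Q)$, whose kernels are polynomials of degree at most $2^j$ in $\x\cdot\y$, and which reproduce polynomials of degree at most $2^{j-1}$ \cite[Section~2.6]{daixu}. By Jackson's theorem, $\|f-V_jf\|\le c2^{-jr}$ if $f$ extends to $[-2,2]^{Q+1}$ with all weak derivatives of order at most $r$ bounded by $1$.
\item If $l>r$ and $l-r$ is odd, the integral operator with kernel $(\x\cdot\y)_+^r$ multiplies spherical harmonics of degree $l$ by a number of absolute value $\sim l^{-r-(Q+1)/2}$ \cite[Appendix~D]{bach}.
\end{enumerate}

\begin{proof}[Proof of Corollary~\ref{relucor}]
Let $\alpha=\alpha_0+r/Q$. By Theorem~\ref{maintheo} and \eqref{triviallower}, it is enough to show that $d_n(\KK)\sim n^{-\alpha}$.

\emph{Entropy of one frequency band.} Let $W_j=V_j-V_{j-1}$. Let $\C$ be a $2^{-j-1}$-net of $\SS^Q$ in the geodesic distance, with $m$ points, where $2^{jQ}\le m\le c2^{jQ}$. By Bernstein's inequality on great circles, every polynomial $P$ of degree at most $2^j$ satisfies
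\begin{equation}\label{norming}
\|P\|\le2\max_\C|P|.
\end{equation}
By the Hahn--Banach theorem, a measure of total variation at most $1$ agrees on these polynomials with a measure on $\C$ of total variation at most $2$. By rotation invariance, $(W_jG(\circ,\y))(\x)$ is a polynomial of degree at most $2^j$ in $\x\cdot\y$. Hence each element of $W_j\KK$ equals $W_jf_b$ for some
\[
f_b(\x)=\sum_{\y\in\C}b_\y(\x\cdot\y)_+^r,\qquad |b|_1\le2.
\]
Regard $f_b$ as a function on $\RR^{Q+1}$. Its derivatives of order less than $r$ vanish at the origin. Each derivative of order $r$ is a combination of the indicator functions of the half-spaces $\{\x:\x\cdot\y>0\}$, $\y\in\C$, with coefficients of absolute sum at most $2\,r!$. In particular, $W_j\KK$ lies in the ball of radius $c2^{-jr}$ about $0$, by Fact~2.

Let $1\le\nu\le m$. Apply Fact~1 to the normalized positive and negative parts of each of these coefficient vectors, and round their masses to multiples of $1/\nu$. Up to order, there are at most $\binom{m+\nu}\nu\le(2em/\nu)^\nu$ lists. So the vectors $b$ fall into at most $\exp(c\nu\log(2m/\nu))$ groups, such that within a group the derivatives of order $r$ of the functions $f_b$ differ by at most $c\nu^{-\alpha_0}$. By Fact~2,
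$\log\cN(W_j\KK,c2^{-jr}\nu^{-\alpha_0})\le c\nu\log(2m/\nu)$.
Summing over the scales as in the proof of \eqref{countest}, we obtain
\begin{equation}\label{bandentropy}
\cH\big(W_j\KK,\ c2^{-jr}\nu^{-\alpha_0}\big)\le c\,\nu\log(2m/\nu).
\end{equation}

\emph{Encoding one band.} Let $p=2+\log(m/\nu)$, and give $\C$ the normalized counting measure. By \eqref{bandentropy}, Theorem~\ref{entropytheo} and Lemma~\ref{decodelemma}, at most $cp^2\nu$ continuous functions of $f$ determine $W_jf$ on $\C$ up to a residual $h$. This residual is continuous in $f$, and
\[
\|h\|_{L^p(\C)}\le\rho:=c\,p\,2^{-jr}\nu^{-\alpha_0}.
\]
By Markov's inequality, $|h|>e\rho$ at no more than $me^{-p}\le\nu$ points. So the soft thresholded vector $\sgn(h)(|h|-e\rho)_+$ has at most $\nu$ non-zero entries. It is therefore determined by its product with a fixed Vandermonde matrix having $2\nu$ rows and distinct nodes. We append these $2\nu$ continuous functions of $f$. By \eqref{norming}, we conclude that $cp^2\nu$ continuous functions of $f$ determine $W_jf$ within $4e\rho$ in the uniform norm.

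\emph{The upper bound.} Fix $J\ge1$ and write $f=V_Jf+\sum_{i\ge1}W_{J+i}f$. Encode $V_Jf$ by its $\O(2^{JQ})$ coefficients. For $1\le i\le JQ$, encode $W_{J+i}f$ as above with $\nu=2^{JQ-i}$, so that $p\le ci$. Ignore the bands with $i>JQ$, each of which has norm at most $c2^{-(J+i)r}$. The number of parameters is at most $c2^{JQ}(1+\sum_ii^22^{-i})\le c2^{JQ}$. Since $\alpha_0<1\le r$, the error is at most
\[
c\sum_{i\ge1}i\,2^{-(J+i)r}\,2^{-(JQ-i)\alpha_0}\le c\,2^{-JQ\alpha}.
\]
Thus $d_{n-1}(\KK)\le cn^{-\alpha}$ for all $n\ge1$.

\emph{The lower bound.} Let $E$ be the span of the spherical harmonics of the degrees $l\le2^j$ in Fact~3. For large $j$, $\dim E\sim2^{jQ}$. If $P\in E$ and $\|P\|\le c_12^{-jQ\alpha}$ with $c_1$ small enough, then $P$ has the form in \eqref{classdef}, where the density of $\tau$ with respect to the normalized surface measure has $L^2$ norm at most $1$. So $P\in\KK$. By \eqref{borsuk}, $d_n(\KK)\ge c_12^{-jQ\alpha}$ for $n<\dim E$.

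Finally, $|t|^r=t_+^r+(-t)_+^r$. So the variation class of $|\x\cdot\y|^r$ is contained in $2\KK$. For odd $r$, the degrees in Fact~3 are even, and the corresponding multipliers are doubled. Hence both bounds hold for this kernel as well.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{manifoldcor}]
By Example~\ref{dimexample} and Theorem~\ref{freetheo}(a), it suffices to show that
\[
\wor_N\le cN^{-1/2-r/q}\sqrt{\log(eN)}.
\]
We recall the argument of \cite{bl,mhaskar}, which in this case needs no condition on $\tau$. Write the positive and negative parts of $\tau$ as sums of $\O(n)$ positive measures, each of mass at most $1/n$ and supported in a closed coordinate ball of radius $cn^{-1/q}$. By \cite[Theorem~5.2]{mhaskar}, each of these is the mean of a random positive measure with $\O(1)$ atoms that has the same moments of degree less than $r$ in the local coordinates. Choose these random measures independently. At a fixed $x$, each contributes an error that has mean zero and, by Taylor's formula, is at most $cn^{-1-r/q}$ in absolute value. Hoeffding's inequality on a net of $\XX$ with $n^c$ points, together with the H\"older continuity of $G$, now gives a network with $\O(n)$ neurons, $\sum_j|a_j|\le1$, and uniform error at most $cn^{-1/2-r/q}\sqrt{\log(en)}$.
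\end{proof}

\section{Conclusions}\label{concludesect}

We have determined what robust parameter selection costs for shallow networks on their variation classes. Compared with other continuous methods, it costs nothing in the rate (Theorem~\ref{maintheo}). Compared with arbitrary networks with bounded coefficients, it costs at most a power of $D\log N$ for a kernel of dimension $D$ (Theorem~\ref{freetheo}). For some kernels a power of $\log N$ is really lost (Example~\ref{logexample}); we have not determined the best power. For ReLU networks, the robust rate equals the non-robust bound of \cite{siegel} (Corollary~\ref{relucor}). So the curse of dimensionality is avoided on these classes because the classes are small, and discontinuity plays no role.

This changes the comparison of deep and shallow networks in \cite{mhaskar}. For ReLU networks with $1024$ inputs, that paper lists shallow rates of about $N^{-0.5015}$ without robustness and $N^{-0.002}$ with it. By Corollary~\ref{relucor}, the first of these is also the optimal robust rate. Requiring robustness therefore does not enlarge the advantage of depth on such classes.

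Our results concern robustness in the sense of \cite{dhm,mhaskar}, namely continuity. The proofs give no useful bound on the modulus of continuity of the selector, on the time needed to evaluate it, or on the number of values of $f$ that it needs. It is natural to ask next whether the same rates can be attained by selectors whose Lipschitz constants grow only polynomially in $N$ and $D$.

\end{document}
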